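# Social Balance via Homophily and Influence Mechanisms Is Undecidable, Even from Complete Signed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Cisneros-Velarde, Chen, Friedkin and Bullo introduced two parameter-free models of appraisal dynamics, based on homophily and on influence. They proved that a solution reaches social balance exactly when its appraisals eventually stay bounded away from zero. We show that no algorithmic test on the initial condition can replace this condition. Each model computes every partial computable function with values in $\{1,2\}$. The input is a symmetric initial matrix, the output is the final number of factions, and the appraisals tend to zero if the computation does not halt. This holds for integer matrices of one fixed, very large size, and also for complete signed graphs of unbounded size. In both classes, reaching balance is therefore equivalent to the halting problem. Among complete signed graphs on at most $n$ agents that do reach balance, the worst-case time to balance and the worst-case reciprocal of the limiting appraisals outgrow every computable function of $n$. The examples are specially constructed, and we make no claim about random initial conditions.

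## 1 Introduction

**Motivation and problem description.** A group is socially balanced if it forms one friendly faction or two mutually hostile ones [2]. Mei et al. [13] proposed two rules by which a matrix $X(t)$ of interpersonal appraisals may evolve to such a state:

$$X(t+1)=\operatorname{diag}(|X(t)|\mathbf 1)^{-1}X(t)X(t)^\top\qquad\text{(homophily)},\tag{1}$$

$$X(t+1)=\operatorname{diag}(|X(t)|\mathbf 1)^{-1}X(t)X(t)\qquad\text{(influence)}.\tag{2}$$

Their convergence theorems characterize the solutions that reach balance by the *non-vanishing appraisal condition*, which refers to the entire future of the solution. In terms of $X(0)$, they give sufficient conditions for (1) [13, Remark 3.8] and Monte Carlo evidence for both rules. They also study numerically how $X(0)$ determines the number of factions.

One would like to complete these results with a criterion on $X(0)$, a rule that predicts the factions, a bound on the time to balance, and a lower bound on the surviving appraisals. We show that none of these exists in computable form for general groups, even if every initial relation is a plain mutual friendship or enmity.

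**Literature review.** The continuous-time predecessors of (1) and (2) can be solved in closed form for symmetric initial conditions, and their outcome is read off from the spectrum [10, 15]. Later work treats gradient flows [5], coupled opinions [9] and gossip updates [12]. We know of no published hardness result for (1) or (2).

The closest results concern other systems. Chazelle [3] showed that influence systems are Turing-complete, and that the connectivity assumptions used to prove their convergence are undecidable. There the program is written into discontinuous switching rules. Convergence of majority dynamics on a given directed graph is PSPACE-complete [4], and stability of saturated linear systems is undecidable [1]. In all these systems the program sits in a fixed part of the model. Rules (1) and (2) are continuous, have no parameters, and rewrite the whole network at every step.

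We borrow several ideas. The arithmetic encoding of machines is due to Minsky [14] and Conway [6]. Storing counters as exponentially small deviations, with periodic resets to remove errors, goes back to Kilian and Siegelmann [8]. We also use the Jordan–Wigner signing of the hypercube, familiar from [7].

**Contributions.** First, we construct invariant families of appraisal matrices whose absolute row sums are exactly prescribed piecewise-affine functions (Theorem 3.4). The normalization in (1) and (2) then acts as a programmable feedback. Second, we use this feedback to simulate any register machine in a group whose size does not depend on the input (Theorem 4.3). Third, we transfer the simulation to complete signed graphs of growing size (Theorem 5.1), so the difficulty does not come from finely tuned initial magnitudes. The impossibility results are Corollaries 6.1 and 6.2.

**Organization.** Section 2 collects definitions and cited facts. Sections 3, 4 and 5 contain the three constructions. Section 6 derives their consequences, and Section 7 concludes.

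## 2 Notations and basic concepts

**Notations.** We write $[N]=\{1,\dots,N\}$ and $u_+=\max(u,0)$. The matrix $|X|$ is the entry-wise absolute value of $X$, and its largest and smallest entries are $|X|_{\max}$ and $|X|_{\min}$. Powers and reciprocals of vectors are entry-wise. The symbol $\propto$ means equality up to a positive scalar. For a finite set $S$, let $A_S=|S|^{-1}\mathbf 1\mathbf 1^\top$ be the averaging projection on $\mathbb R^S$.

Replacing every agent by $M$ clones gives $X^{[M]}=X\otimes\mathbf 1_M\mathbf 1_M^\top$. Both rules commute with cloning and with multiplication by a positive scalar.

**Appraisal matrices and social balance.**

**Definition 2.1 (Balance and signed graphs).** A matrix $X$ is *balanced* if $\operatorname{sign}X=\sigma\sigma^\top$ for some $\sigma\in\{\pm1\}^n$. It has one faction if all its entries are positive, and two otherwise. A *complete signed graph* is a symmetric matrix with entries $\pm1$ and unit diagonal.

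**Proposition 2.2 ([13], Propositions 3.3 and 4.3, Theorems 3.7 and 4.6 and their proofs).** *Let $X(0)$ be symmetric with positive diagonal. For either model:*

1. *$X(t)$ is defined for all $t$, is sign-symmetric and has positive diagonal, and $|X(t)|_{\max}$ is non-increasing;*
2. *once $X(t)$ is balanced, its signs never change and it converges;*
3. *$X(t)$ reaches balance if and only if $\liminf_{t\to\infty}|X(t)|_{\min}>0$ (the non-vanishing appraisal condition).*

**Machines.** We use the following normal form.

**Lemma 2.3 (Minsky [14], Conway [6]).** *Let $g:\mathbb N\to\{1,2\}$ be partial computable. There are a modulus $d$, disjoint sets $\mathcal H_1,\mathcal H_2\subset\mathbb Z_d$, positive rationals $\lambda_r$ for the remaining residues $r$, and a computable map $e\mapsto z_0(e)$ with the following property. The sequence*

$$z_{n+1}=\lambda_{z_n\bmod d}\,z_n,$$

*stopped when its residue lies in $\mathcal H_1\cup\mathcal H_2$, consists of positive integers. It stops in $\mathcal H_b$ if and only if $g(e)=b$.*

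To obtain this form, encode the state and registers of a register machine as exponents of distinct primes, and let $d$ be the product of these primes.

## 3 Invariant families of appraisal matrices

Fix $N$ *types* and positive rational *weights* $c_{ik}$, for $i\in[N]$ and $0\le k\le5$, with $c_{i0}=1$. Agents are indexed by $[N]\times P$ for a finite set $P$. Let $E_i$ be the coordinate projection onto the agents of type $i$, and put $D(p)=\sum_ip_iE_i$.

**Definition 3.1 (Families).** A *family* is a matrix function $Z(m)=Z_0+\sum_{k=1}^5m_kZ_k$, where the $Z_k$ are symmetric rational matrices, possibly zero, such that

$$Z_kE_iZ_k=c_{ik}Z_k,\qquad Z_kE_iZ_l=0\quad(k\ne l).\tag{3}$$

It is *regular* if $Z_0$ has positive diagonal and, for every $m\ge0$, there is an $N\times N$ matrix $\Phi(m)$ with

$$\sum_{v\text{ of type }j}|Z(m)_{uv}|=\Phi_{ij}(m)\qquad\text{for every agent }u\text{ of type }i.$$

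Summing (3) over $i$ shows that each $Z_k$ is positive semidefinite. A regular family therefore has positive diagonal for all $m\ge0$.

**Remark 3.2 (Interpretation).** Each $Z_k$ is a fixed pattern of relations, and $m_k$ is its current strength. The dynamics will preserve the patterns, which hold the program. The strengths $m_1,m_2,m_3$ will hold the state of the machine. The patterns $Z_4$ and $Z_5$ are the two possible balanced outcomes.

For a positive vector $\pi$, write $\langle c_k\rangle_\pi=\sum_i\pi_ic_{ik}/\sum_i\pi_i$.

**Proposition 3.3 (Reduced dynamics).** *Let $Z$ be regular and let $X\propto D(p)Z(m)D(q)$, with $p,q$ positive and $m\ge0$. For the influence model assume $q=\mathbf 1$. Then the next state has the same form, with $p^+=1/(\Phi(m)q)$ and*

$$\begin{aligned}q^+&=p,& m_k^+&=m_k^2\langle c_k\rangle_{q^2}&&\text{for (1)},\\ q^+&=\mathbf 1,& m_k^+&=m_k^2\langle c_k\rangle_{p}&&\text{for (2)}.\end{aligned}$$

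*Proof.* A row of type $i$ of $D(p)Z(m)D(q)$ has absolute sum $p_i(\Phi(m)q)_i$. By (3),

$$Z(m)D(\pi)Z(m)\propto Z_0+\sum_{k=1}^5 m_k^2\langle c_k\rangle_\pi Z_k.$$

Take $\pi=q^2$ in (1) and $\pi=p$ in (2). ∎

**Theorem 3.4 (Exact realization of row sums).** *Suppose that $c_{ik}\ge1/2$ for $k=1,2,3$, and that $c_{i4},c_{i5}$ are squares of rationals. Let $\Omega\subset[3/4,5/4]^3$ be nonempty and compact. For $k=1,2,3$, let $\Theta_k\subset[3/4,5/4]$ be a finite set of rationals such that, on $\Omega$, we have $m_k\notin\Theta_k$ and $\min\Theta_k<m_k<\max\Theta_k$. Let*

$$\phi_{ij}(m)=\sum_{k=1}^3\sum_{\theta\in\Theta_k}a_{ijk\theta}\,|m_k-\theta|\tag{4}$$

*with positive rational coefficients $a_{ijk\theta}=a_{jik\theta}$. Then there are a regular family $Z$ and a constant $\Lambda>0$ such that:*

1. *for $m\in\Omega\times[0,200]^2$, we have $\Phi(m)=\Lambda\phi(m)$, and $Z(m)$ is unbalanced and has no zero entry;*
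2. *$Z_4$ is balanced with one faction, and $Z_5$ is balanced with two.*

*Proof.* We build one family for each term of (4), accurate up to a small error. We then superpose these families so that their row sums add, with multipliers that cancel the errors.

*Step 1: superposition.* The tensor product of a family with a rational orthogonal projection is a family. Given families $Z^1,\dots,Z^G$ on one index set, let $\Sigma=\{\sigma\in\{\pm1\}^G:\sigma_1=1\}$ and define

$$Z(m)_{(u,\sigma),(v,\sigma')}=|\Sigma|^{-1}\sum_{h=1}^G\sigma_h\sigma'_hZ^h(m)_{uv}.\tag{5}$$

Here the $Z^h$ are tensored with mutually orthogonal rank-one projections, so $Z$ is a family.

The sum over $\sigma'$ of the absolute values of (5) is the mean of $|\sum_h\pm Z^h(m)_{uv}|$ over all choices of signs. It depends only on the multiset of the numbers $|Z^h(m)_{uv}|$. Say that $Z^h$ *dominates* at $(u,v)$ if its number exceeds the sum of the others. In that case the mean equals $|Z^h(m)_{uv}|$, and (5) has the sign of its $h$-th term.

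*Step 2: one family for each term.* Let $\Gamma$ be the set of triples $\gamma=(\{i,j\},k,\theta)$ occurring in (4), with $i=j$ allowed. On $\Omega$, every rational affine function is a rational combination of the functions $|m_k-\min\Theta_k|$ and $|m_k-\max\Theta_k|$. Fix a linear way of writing it so. We describe symmetric matrices of the form (4), now with coefficients of any sign, by coefficient vectors in $\mathbb Q^\Gamma$.

Fix $\gamma=(\{i,j\},k,\theta)$, and let $e_0,\dots,e_3$ be the standard basis of $\mathbb Q^4$. Give types $i$ and $j$, respectively, the vectors

$$y^\pm=\tfrac1{10}(e_k\pm2e_0),\qquad \tilde y^\pm=\tfrac1{10}\big(e_k\mp\tfrac\theta2e_0\big).$$

The outer products of each pair sum to a diagonal matrix with entries below $1/10$. By the four-square theorem, we can add rational multiples of basis vectors, including zero vectors, so that every type $a$ has twenty vectors $y_{ar}$, $r\in\mathbb Z_{20}$, with

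$$\sum_ry_{ar}y_{ar}^\top=\operatorname{diag}(c_{a0},\dots,c_{a3}).\tag{6}$$

Put $\langle y,y'\rangle_m=y^\top\operatorname{diag}(1,m_1,m_2,m_3)y'$. The product of any two of our vectors is a rational multiple of one of

$$1,\quad m_l,\quad m_k\pm\theta,\quad m_k\pm4,\quad m_k\pm\theta^2/4.$$

Thus it is identically zero or bounded away from zero on $\Omega$. Its absolute value on $\Omega$ is affine or a multiple of $|m_k-\theta|$.

Let $H_\mu=(I_4-\frac12\mathbf 1\mathbf 1^\top)^{\otimes\mu}$, indexed by $\mathbb F_2^{2\mu}$. This matrix is symmetric and orthogonal, with entries $\pm2^{-\mu}$ and positive diagonal. Attach a matrix $T_{ar}$ to each vector: $H_\mu\otimes I$ to $y^+$, $I\otimes H_\mu$ to $\tilde y^+$, and the identity to all others. By (6), the blocks

$$Y^\gamma(m)_{(a,r),(a',r')}=\langle y_{ar},y_{a'r'}\rangle_m\,T_{ar}T_{a'r'}$$

define a family on $[N]\times U$, where $U=\mathbb Z_{20}\times\mathbb F_2^{4\mu}$. Put

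$$K^\gamma_{aa'}(m)=\sum_{r,r'}|\langle y_{ar},y_{a'r'}\rangle_m|\;\|T_{ar}T_{a'r'}\|,$$

where $\|\cdot\|$ denotes the absolute row sum, which is the same in all rows. It equals $4^\mu$ for the pair $y^+,\tilde y^+$, whose product is $(m_k-\theta)/100$. It is at most $2^\mu$ for every other pair.

As $\mu\to\infty$, the coefficient vector of $4^{-\mu}K^\gamma$ therefore tends to a positive multiple of the $\gamma$-th unit vector. Fix $\mu$ so large that these vectors form a basis of $\mathbb Q^\Gamma$ in which $\phi$ has strictly positive coordinates.

*Step 3: assembly.* Take positive integers $\nu,J$ and positive rationals $w_\gamma$ with $4w_\gamma^2\le J$, all to be chosen in Step 4. Let $W=\mathbb F_2^{2\nu}$. Let $V$ be a binary cube with four *common* directions and, for each $(\gamma,r)\in\Gamma\times\mathbb Z_{20}$, a separate block of $J$ directions.

For a direction $l$, let $C_l$ send the basis vector of $v\in V$ to $(-1)^{v_1+\dots+v_{l-1}}$ times that of its neighbor in direction $l$. These matrices are symmetric, square to $I$, and anticommute. Choose rationals $\zeta_{\gamma1},\dots,\zeta_{\gamma4}$ whose squares sum to $1-4w_\gamma^2/J$. Then

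$$\Pi_{\gamma r}=\frac12\Big(I+\sum_{l=1}^4\zeta_{\gamma l}C_l+\frac{2w_\gamma}J\sum_{l\in\text{block}(\gamma,r)}C_l\Big)$$

is a rational orthogonal projection, and so is $P_\nu=(I+H_\nu)/2$.

Let $Y^{\gamma r}$ be $Y^\gamma$ with its $\mathbb Z_{20}$ index shifted by $r$. For $k=4,5$, let $b_k=(\sqrt{c_{ik}})_i$. Define $Z$ as the superposition of the following families on $[N]\times U\times V\times W$, listing the outcome with $k=4$ first:

- the two *outcomes* $m_k\,b_kb_k^\top\otimes A_U\otimes A_V\otimes A_W$, for $k=4,5$;
- the *floor* $\mathbf 1\mathbf 1^\top\otimes A_U\otimes A_V\otimes P_\nu$;
- the *mask* $\mathbf 1\mathbf 1^\top\otimes A_U\otimes(A_{\mathbb F_2^4}\otimes I)\otimes P_\nu$, where $A_{\mathbb F_2^4}$ acts on the common directions;
- the *signals* $Y^{\gamma r}(m)\otimes\Pi_{\gamma r}\otimes A_W$.

Statement 2 follows from (5), and the floor gives $Z_0$ a positive diagonal.

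Translations of the binary coordinates preserve the absolute entries of each listed family. A shift of $\mathbb Z_{20}$, combined with the matching permutation of the blocks of directions, permutes the absolute values of the signals and preserves those of the other families. These maps act transitively on $U\times V\times W$. By Step 1, $Z$ is regular.

*Step 4: choice of parameters.* Let $m\in\Omega\times[0,200]^2$. The entries of $A_W$ equal $4^{-\nu}$, those of $|P_\nu|$ are at least $2^{-\nu-1}$, and those of $|\Pi_{\gamma r}|$ are at most $1$. We can therefore fix $\nu$, independently of $J$ and $w$, so that, in absolute value:

- the floor exceeds the sum of the two outcomes everywhere;
- on its support, the mask exceeds twice the sum of all signals.

On that support the floor is $2^{-20|\Gamma|J}$ times the mask, so the mask dominates.

Next fix a large integer $\Lambda$ and a bound $\bar w$ with the following property. For every constant symmetric rational matrix $K^0$ with entries in $[0,1+2^\nu]$, the equation between coefficient vectors

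$$\sum_\gamma w_\gamma K^\gamma=\Lambda\phi-K^0\tag{7}$$

has its solution in $[1,\bar w]^\Gamma$. This is possible by Step 2, and the solution is rational.

Outside the support of the mask, at most one signal is nonzero at any position. For $w\in[1,\bar w]^\Gamma$, that entry is identically zero or has magnitude at least a positive constant times $1/J$. The floor and the outcomes together are at most $2/|V|$, which is exponentially small in $J$. Fix $J\ge4\bar w^2$ so large that every such nonzero signal entry dominates. At all remaining positions the floor dominates.

We now add the dominating entries in a row. Outside the mask, $\Pi_{\gamma r}$ has $J$ entries of magnitude $w_\gamma/J$ in each row. Summing over the twenty shifts gives

$$\Phi(m)=\sum_\gamma w_\gamma K^\gamma(m)+K^0,$$

where $K^0$ is the contribution of the mask and the floor. This matrix is constant, symmetric and rational, with entries in $[0,1+2^\nu]$. It does not depend on $w$, because the positions at which each family dominates do not. Choosing $w$ by (7) gives $\Phi=\Lambda\phi$.

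Some family dominates at every position, so $Z(m)$ has no zero entry. Finally, agents that differ only in their $W$ coordinate appraise each other with the signs of $P_\nu$. This matrix contains a triangle of negative links, so $Z(m)$ is unbalanced. ∎

## 4 Computation in a group of fixed size

Fix a partial computable $g$ and the data of Lemma 2.3. We first express the machine as a smooth map of three variables.

Introduce a state $\mathsf A_r$ for each residue $r$, and a state $\mathsf B_r$ for each $r\notin\mathcal H_1\cup\mathcal H_2$. Number these states $0,\dots,\ell-1$, with $\mathsf A_0=0$. Add the halting states $\mathsf H_1=\ell$ and $\mathsf H_2=\ell+1$. Put

$$L=\ell+3,\qquad Q=[-\tfrac12,L]^3.$$

Let $\rho=16^{-u}$, where $u$ is a common denominator of the $\lambda_r$. Then $\rho$ and all $\rho^{\lambda_r}$ are rational and at most $1/16$. Define $F$ on the following disjoint boxes, in each of which $x_1$ is within $1/4$ of the listed state.

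| State | Range of $x_2$ | Range of $x_3$ | $F(x)$ |
|---|---|---|---|
| $\mathsf A_r$ | $[0,1/8]$ | $[0,2]$ | $(\mathsf A_{r+1},\,x_2/\rho,\,\rho x_3)$ |
| $\mathsf A_r$ | $[1/2,2]$ | $[0,2]$ | $(\mathsf B_r,1,x_3)$, or $(\mathsf H_b,1,x_3)$ if $r\in\mathcal H_b$ |
| $\mathsf B_r$ | $[0,2]$ | $[0,1/8]$ | $(\mathsf B_r,\,\rho^{\lambda_r}x_2,\,x_3/\rho)$ |
| $\mathsf B_r$ | $[0,2]$ | $[1/2,2]$ | $(\mathsf A_0,x_2,1)$ |
| $\mathsf H_b$ | $[-1/2,2]$ | $[-1/2,2]$ | $(\mathsf H_b,0,0)$ |

The first four rows give the *working boxes*, and the last gives the two *halting boxes*.

Call a $C^2$ map $\Psi:Q\to\mathbb R^3$ *admissible* if $\Psi_k=0$ on $\{x_k=0\}$ for $k=2,3$. Its *data* are the $3\ell$ values of $\Psi_1$, $\partial_2\Psi_2$ and $\partial_3\Psi_3$ at the points $(j,0,0)$, $0\le j<\ell$. Extend $F_1$, $F_2/x_2$ and $F_3/x_3$ by the same formulas to neighborhoods of the boxes, and then smoothly to $Q$. This makes $F$ admissible, with rational data.

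Say that $x$ *encodes* $e$ if $|x_1|\le1/4$ and both $x_2/\rho^{z_0(e)}$ and $x_3$ lie in $[0.9,1.1]$.

**Lemma 4.1 (Errors do not accumulate).** *There is $\varepsilon\in(0,1/8]$ with the following property. Let $\Psi$ be admissible, with the same data as $F$ and $\|\Psi-F\|_{C^2}\le\varepsilon$. Let $x$ encode $e$. If $g(e)$ is undefined, the $\Psi$-orbit of $x$ stays in the working boxes forever. If $g(e)=b$, it stays in them until it enters the box of $\mathsf H_b$, which it does in finite time.*

*Proof.* Let $y(n)$ be the $F$-orbit of $(0,\rho^{z_0(e)},1)$. Until it halts, it performs pairs of *sweeps*

$$(\mathsf A_0,\rho^z,1)\longrightarrow(\mathsf B_r,1,\rho^z)\longrightarrow(\mathsf A_0,\rho^{\lambda_rz},1),\qquad r=z\bmod d.$$

Thus it follows the sequence of Lemma 2.3. Each sweep takes $z+1$ steps, the last of which resets one coordinate to $1$. The sum of $y_2+y_3$ over a sweep is at most $2\cdot16/15<3$.

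For $k=2,3$, write $\Psi_k=x_k\hat\Psi_k$ and $F_k=x_k\hat F_k$. Since $\hat\Psi_k(x)$ is the average of $\partial_k\Psi_k$ on the segment from $x$ to its projection on $\{x_k=0\}$, we have $\|\hat\Psi_k-\hat F_k\|_{C^1}\le\varepsilon$. The two functions agree at the points $(j,0,0)$, and $\hat F_k$ has a positive lower bound on the working boxes. Hence, for small $\varepsilon$, in a working box of state $j$,

$$|\Psi_1-F_1|\le10^{-3}\Delta,\qquad|\log(\hat\Psi_k/\hat F_k)|\le10^{-3}\Delta,\tag{8}$$

where $\Delta=|x_1-j|+x_2+x_3\le5$.

Let $x(n)$ be the $\Psi$-orbit. We prove by induction, up to and including the halting time, that

$$|x_1(n)-y_1(n)|\le\tfrac14,\qquad|\log(x_k(n)/y_k(n))|\le\log2\quad(k=2,3).$$

These bounds place $x(n)$ in the same box as $y(n)$. The first bound propagates by (8).

The logarithmic error of coordinate $k$ grows by at most $10^{-3}\Delta$ in a step, and a reset of that coordinate discards its previous error. Consider the steps from its last reset, or from the start, through the current step. They meet at most three sweeps. By (8) and the induction hypothesis, the sum $S$ of $\Delta$ over these steps satisfies

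$$S\le\tfrac14+10^{-3}S+2\cdot3\cdot3,$$

so $S\le20$. The new error is at most $|\log0.9|+0.02<\log2$. ∎

Put $s=2$ for the homophily model and $s=1$ for the influence model. Let $\kappa=2^{s+1}$ and $\delta=1/(1000L)$. Call an affine function $\xi(x)=\xi^0+\sum_k\xi^kx_k$ *small* if its four coefficients are rational and of magnitude at most $\delta$. We will see that $s+1$ steps of the dynamics produce a map $\Psi$ of the form

$$1+\eta\Psi_k(x)=(1+\eta x_k)^\kappa\,\bar c^{\,\kappa-2}\,\langle c_k\rangle_{\psi(x)^{-s}},\qquad\bar c=1-3L\eta.\tag{9}$$

**Lemma 4.2 (Approximation with exact data).** *For every $\varepsilon>0$ there are small functions $\xi_1,\dots,\xi_N$, with $\xi_1=\xi_2=0$ and $\sum_i\xi_i=0$, such that the following holds for every sufficiently small rational $\eta>0$. There are rationals $c_{ik}\in[1/2,2]$, $k=1,2,3$, with $\langle c_k\rangle_{\mathbf 1}=\bar c$, for which the map (9) with $\psi_i=1+\xi_i$ is admissible, has the data of $F$, and satisfies $\|\Psi-F\|_{C^2}\le\varepsilon$.*

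*Proof.* Let $\mathcal R$ be the rational span of the functions $(1+\xi)^{-s}$ with $\xi$ small. Its closure in $C^2(Q)$ contains $(1+u\xi)^{-s}$ for $|u|\le1$, and hence all derivatives of this function in $u$ at $u=0$. It therefore contains all powers of all small $\xi$, which span the polynomials. So $\mathcal R$ is dense.

The space $\mathcal R$ is closed under $f\mapsto f-f|_{x_k=0}$. Hence the admissible elements of $\mathcal R^3$ are dense among all admissible maps. Fix admissible $B^1,\dots,B^{3\ell}\in\mathcal R^3$ with linearly independent data. Then take an admissible $B^0\in\mathcal R^3$ close to $F-\kappa\,\mathrm{id}$.

List the small functions used in these maps, the constant $\delta$, and the negatives of all of them. Put many zero functions at the front of the list, and call the result $\xi_1,\dots,\xi_N$. With enough zeros, $\omega=N^{-1}\sum_i\psi_i^{-s}$ is as close to $1$ in $C^2$ as we wish.

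For $B=B^0+\sum_ju_jB^j$, define the admissible map $\Psi$ by

$$1+\eta\Psi_k=(1+\eta x_k)^\kappa(1+\eta B_k/\omega).\tag{10}$$

Requiring that $\Psi$ have the data of $F$ gives a square linear system for $u$ with rational coefficients. As $B^0\to F-\kappa\,\mathrm{id}$, $\omega\to1$ and $\eta\to0$, its matrix tends to an invertible matrix and its right-hand side tends to zero. So it has a rational solution $u\to0$, and $\Psi\to F$ in $C^2$. Fix $B^0$ and $N$ so that the error is at most $\varepsilon$ for all small $\eta$.

Write $B_k=N^{-1}\sum_i\beta_{ik}\psi_i^{-s}$ with rational $\beta_{ik}$. We may add $v(1+\delta)^s$ to the coefficient belonging to $\xi=\delta$ and subtract $v(1-\delta)^s$ from that belonging to $\xi=-\delta$. This leaves $B_k$ unchanged and moves the mean of the $\beta_{ik}$. Choose $v$ so that this mean is $(\bar c^{\,\kappa-1}-1)/\eta$, and put

$$c_{ik}=\bar c^{\,2-\kappa}(1+\eta\beta_{ik}).$$

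Then $\langle c_k\rangle_{\mathbf 1}=\bar c$, and (10) becomes (9). The $\beta_{ik}$ stay bounded as $\eta\to0$, so $c_{ik}\to1$. ∎

**Theorem 4.3 (Computation in a fixed group).** *Fix either model and a partial computable $g:\mathbb N\to\{1,2\}$. There are $n$ and a computable sequence of symmetric integer $n\times n$ matrices $X_e$ with positive diagonal such that the solution from $X_e$:*

1. *reaches balance with $g(e)$ factions, if $g(e)$ is defined;*
2. *is never balanced and tends to $0$, otherwise.*

*Proof. Step 1: the family.* Apply Lemma 4.2 with the $\varepsilon$ of Lemma 4.1, and use the coordinates $m_k=1+\eta x_k$ for $k=1,2,3$. A step with uniform weights sends $m_k$ to $\bar cm_k^2$, that is, $x_k$ to $2x_k-3L+O(\eta)$. Fix $\eta\le1/(44L)$ so small that the images of $Q$ after one and after two such steps lie in

$$Q^-=[-10L,-3]^3.$$

Set $c_{14}=c_{25}=49/25$ and $c_{24}=c_{15}=1/25$, and set $c_{i4}=c_{i5}=1$ for $i\ge3$. Then

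$$\langle c_4\rangle_\pi-1=1-\langle c_5\rangle_\pi=\frac{24}{25}\cdot\frac{\pi_1-\pi_2}{\sum_i\pi_i}.\tag{11}$$

Let $r(u)=(u+2)_+-(u+1)_+$, and define

$$\tilde\xi_i(x)=\xi_i^0r(x_1)+\sum_k\xi_i^k\big[(x_k+1)_+-r(x_k)\big].$$

This function equals $\xi_i$ on $Q$ and $0$ on $Q^-$. To detect halting, let $h_1=(x_1-\ell+\frac12)_+$ and $h_2=(x_1-\ell-\frac12)_+$. Put $f_1=8h_2$, $f_2=h_1$, and $f_i=0$ for $i\ge3$. For a rational $\tau\in(0,\delta]$, define

$$\phi_{ij}=1+7\delta\sum_k\big[(-2-x_k)_++(-1-x_k)_+\big]+\tilde\xi_i+\tilde\xi_j+\tau(h_1+h_2+f_i+f_j).$$

On $Q^-$ all entries of $\phi$ are equal. On $Q$, let $\psi$ now denote the vector $N^{-1}\phi\mathbf 1$ of row means, which is positive.

On the working boxes $\psi_i=1+\xi_i$, so (9) is unchanged there. On the halting boxes $\psi_i=1+\xi_i+O(\tau)$. Fix $\tau$ so small that (9) stays within $1/4$ of $F$ on the halting boxes. It then maps each of them into itself. Moreover,

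$$\psi_1-\psi_2=\tau(8h_2-h_1)\quad\begin{cases}=0&\text{on the working boxes},\\<0&\text{on the box of }\mathsf H_1,\\>0&\text{on the box of }\mathsf H_2.\end{cases}\tag{12}$$

Let $\Omega$ be the union of $Q^-$ and all the boxes. We check that $\phi$ has the form (4) on $\Omega$. The slope of $\phi_{ij}$ jumps by at least $7\delta-6\delta$ at $x_k=-2$ and at $x_k=-1$. It jumps by at least $\tau$ at $x_1=\ell\pm\frac12$.

Substituting $u_+=(|u|+u)/2$ therefore gives a positive multiple of $|x_k-\theta|$ for each of these breakpoints $\theta$. The remainder is an affine function with constant term at least $0.9$ and slopes of magnitude at most $17\delta$. Since $0.9/3>11L\cdot17\delta$, this remainder is, on $\Omega$, a combination of the six functions $|x_k\pm11L|$ with positive coefficients. None of the breakpoints is attained on $\Omega$. Theorem 3.4 thus applies in the coordinates $m$ and gives a family $Z$.

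*Step 2: one round.* Start from $X\propto Z(m)$ with $x$ in a box, and suppose that $m_4,m_5\le200$ before each of the next $s+1$ steps. We apply Proposition 3.3. The first $s$ steps use uniform weights, so the intermediate states lie in $Q^-$, where all rows of $\Phi$ coincide. Up to scalars, $(p,q)$ therefore evolves as

$$\begin{aligned}&(\mathbf 1,\mathbf 1)\to(1/\psi,\mathbf 1)\to(\mathbf 1,1/\psi)\to(\mathbf 1,\mathbf 1)&&\text{under (1)},\\&(\mathbf 1,\mathbf 1)\to(1/\psi,\mathbf 1)\to(\mathbf 1,\mathbf 1)&&\text{under (2)},\end{aligned}$$

with $\psi=\psi(x)$. The last step uses the weights $\psi^{-s}$. After this *round*, we again have $X\propto Z(m)$, and $x$ has been replaced by the value $\Psi(x)$ of (9).

*Step 3: the outcome.* Start from $Z(m)$, where $x$ encodes $e$ and $m_4=m_5=1$. Let $t^*\le\infty$ be the first time at which $m_4$ or $m_5$ exceeds $200$. Up to that time, $p$ and $q$ can be taken in the compact set $\mathcal P=\{\mathbf 1\}\cup\{1/\psi(x):x\in Q\}$ of positive vectors. Theorem 3.4 and compactness give the first of two claims.

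**C.1)** There is $\chi>0$, independent of $e$ and $x$, such that for $t<t^*$ the matrix $X(t)$ is unbalanced and $|X(t)|_{\min}\ge\chi|X(t)|_{\max}$.

By (11) and (12), rounds that start in a working box preserve $m_4=m_5=1$ exactly. If $g(e)$ is undefined, Lemma 4.1 gives $t^*=\infty$, so the solution is never balanced. Proposition 2.2 then gives $\liminf|X(t)|_{\min}=0$. By C.1 and the monotonicity of $|X(t)|_{\max}$, we get $X(t)\to0$.

If $g(e)=b$, the rounds eventually start in the box of $\mathsf H_b$. By (11) and (12), the first such round makes $m_{3+b}>1$ and makes the other outcome strength smaller than $1$. Until $t^*$, each later step replaces the former by at least its square and the latter by at most its square. Hence $t^*<\infty$.

A positive multiple of $X(t^*)$ then lies in the compact set $\mathcal C_b$ of matrices $D(p)Z(m)D(q)$ with

$$p,q\in\mathcal P,\qquad m_{3+b}\in[200,\,80000],\qquad m_k\in[0,2]\text{ for the other }k,$$

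where $q=\mathbf 1$ for the influence model.

**C.2)** There is $t_1$ such that every matrix in $\mathcal C_b$ is balanced with $b$ factions after $t_1$ steps.

To prove this, put $m_0=1$ and let $\beta=\max_{k\ne3+b}m_k/m_{3+b}\le1/100$. Proposition 3.3 holds for all $m\ge0$, and all weights lie in $[1/25,2]$. So $\beta^+\le50\beta^2\le\beta/2$, whatever $p$ and $q$ are. Thus $Z(m)/m_{3+b}\to Z_{3+b}$ uniformly over $\mathcal C_b$. The limit is balanced with $b$ factions, and $X$ has the signs of $Z(m)$. This proves C.2.

Finally, let $X_e$ be a positive integer multiple of $Z(m)$ that clears denominators, where $x=(0,\rho^{z_0(e)},1)$ and $m_4=m_5=1$. ∎

## 5 Computation from complete signed graphs

We now replace each entry of the initial matrix by a large block of signs with the right average. The discrepancy does not affect the absolute row sums while the machine runs, so the block averages follow the simulation exactly.

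**Theorem 5.1 (Computation from signed graphs).** *Fix either model and a partial computable $g:\mathbb N\to\{1,2\}$. There is a computable sequence of complete signed graphs $S_e$, whose sizes depend on $e$, for which both conclusions of Theorem 4.3 hold.*

*Proof.* Keep the notation of the preceding proof.

*Step 1: a tolerance independent of the size.* Both rules express a new entry as a mean of products divided by the mean absolute value of a row. Along the first $t_1$ iterates of the compact sets $\mathcal C_b$, the entries are bounded and these denominators are bounded away from zero. Near the clones of these matrices, one step is therefore Lipschitz in the max norm, uniformly in the number of clones.

By C.2 there is a rational $\varepsilon_0\in(0,\chi^2)$ with the following property. For every $M$ and every $X\in\mathcal C_b$, each matrix within $\varepsilon_0|X|_{\max}$ of $X^{[M]}$ is balanced with $b$ factions after $t_1$ steps.

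*Step 2: the graph.* Choose a positive rational vector $m'$ with $m_4'=m_5'=1$ such that $m_k=\bar c\,(m_k')^2$, $k=1,2,3$, corresponds to a point $x$ encoding $e$. Let $Y$ be a positive rational multiple of $Z(m')$ with $|Y|_{\max}\le1/2$. By (3), $Y^2\propto Z(m)$ with $m_4=m_5=1$. Let $X(t)$, $t\ge1$, be the solution with $X(1)=Y^2/n$. Step 3 of the preceding proof applies to it.

Let $h$ be a common denominator of the entries of $Y$. Take $\mathcal G=\mathbb Z_h\times\mathbb F_2^a$, of order $M$, with $a$ large. We seek functions $\sigma_{ij}=\sigma_{ji}:\mathcal G\to\{\pm1\}$, for $i,j\in[n]$, such that:

- $\sigma_{ij}$ has mean exactly $Y_{ij}$, and $\sigma_{ii}(2u)=1$ for all $u$;
- uniformly over all $l$ and all $(i,u)\ne(j,v)$,

$$\frac1M\sum_{w\in\mathcal G}\sigma_{il}(u+w)\,\sigma_{jl}(v+w)=Y_{il}Y_{jl}+O(M^{-1/3}).\tag{13}$$

First choose the values $\sigma_{ij}(u)$, $i\le j$, independently with expectations $Y_{ij}$. The two factors in each term of (13) are distinct variables, so the left side has expectation $Y_{il}Y_{jl}$. It involves at most $2M$ variables, and each affects it by at most $4/M$. By the bounded differences inequality [11], a deviation above $M^{-1/3}$ has probability at most $2\exp(-M^{1/3}/16)$. The same bound holds for the means.

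For large $M$, a union bound gives a choice with all these deviations at most $M^{-1/3}$. There are at most $h$ elements of the form $2u$, and $2h$ divides $M$. Changing $O(M^{2/3})$ values thus enforces the first requirement and preserves (13).

Define the complete signed graph

$$S_{(i,u),(j,v)}=\sigma_{ij}(u+v).$$

Call a matrix *centered* if each of its $M\times M$ blocks has zero row and column sums. Then $S-Y^{[M]}$ is centered. The product of a centered matrix and a cloned matrix, in either order, is zero. In both models, therefore,

$$S(1)=\frac{S^2}{nM}=X(1)^{[M]}+R_1$$

with $R_1$ centered. The off-diagonal entries of $R_1$ are $O(M^{-1/3})$ by (13), and its diagonal entries have magnitude at most $2$.

For large $M$, all off-diagonal entries of $|R_1|$, and the root mean square of each row and column of $R_1$, are at most $\varepsilon_0|X(1)|_{\max}$. These conditions can be checked in rational arithmetic, so exhaustive search finds such a graph. Call it $S_e$.

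*Step 3: exact tracking.* We show by induction, for $1\le t\le t^*$, that

$$S(t)=X(t)^{[M]}+R_t$$

with $R_t$ centered, and that $|R_t|_{\max}\le\varepsilon_0|X(t)|_{\max}$ if $t\ge2$.

Let $t<t^*$. By C.1 and $\varepsilon_0<\chi$, the matrices $S(t)$ and $X(t)^{[M]}$ have the same signs. For $t=1$ we also use that both have positive diagonal. Since $R_t$ is centered, they have the same absolute row sums. Hence $S(t+1)=X(t+1)^{[M]}+R_{t+1}$, where $R_{t+1}$ is $R_tR_t^\top$ or $R_t^2$, with its rows divided by those sums. The sums are constant on blocks, so $R_{t+1}$ is centered. By the Cauchy–Schwarz inequality and C.1,

$$|R_{t+1}|_{\max}\le\frac{\varepsilon_0^2|X(t)|_{\max}^2}{|X(t)|_{\min}}\le\varepsilon_0|X(t)|_{\min}\le\varepsilon_0|X(t+1)|_{\max}.$$

The last inequality holds because, by sign-symmetry, each diagonal entry of $X(t+1)$ is a weighted average of entries of $|X(t)|$. This completes the induction.

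If $g(e)$ is undefined, then $t^*=\infty$. So $S(t)$ is never balanced, and it tends to $0$ together with $X(t)$. If $g(e)=b$, then Step 1 applies to $S(t^*)$ after scaling. ∎

## 6 Further discussion

Let $\varphi_i$ be the $i$-th partial computable function of two variables. Define $g(i,j)=\varphi_i(i,j)$ when this value exists and lies in $\{1,2\}$, and leave $g(i,j)$ undefined otherwise. We code pairs as integers and apply Theorems 4.3 and 5.1 to this $g$.

**Corollary 6.1 (No criterion and no prediction of factions).** *For either model there is $n_0$ such that the following statements hold for the class of symmetric integer $n_0\times n_0$ matrices with positive diagonal. They also hold for the class of all complete signed graphs.*

1. *The set of members that reach balance, or equivalently satisfy the non-vanishing appraisal condition, is recursively enumerable and many-one complete. In particular, it is undecidable.*
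2. *No algorithm halts on every member and returns the correct number of factions on all members that reach balance.*

*Proof.* Exact simulation enumerates the members that reach balance. The domain of $g$ is many-one complete, and the two theorems reduce it to this set.

An algorithm as in statement 2 would give a total computable extension $\hat g$ of $g$ with values in $\{1,2\}$. Choosing $i$ with $\varphi_i=3-\hat g$ gives $\hat g(i,0)=3-\hat g(i,0)$, which is impossible. ∎

**Corollary 6.2 (No computable time or magnitude bound).** *Fix either model and a total computable $h:\mathbb N\to\mathbb N_{\ge1}$. For every sufficiently large $n$, some complete signed graph on at most $n$ agents has a solution that is unbalanced through time $h(n)$, later becomes all-friendly, and has all limiting appraisals below $1/h(n)$.*

*Proof.* We may assume that $h$ is increasing. By cloning, we may also assume that the graph $S_{ij}$ of Theorem 5.1 has $n_{ij}\ge j$ agents.

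Consider the following program. On input $(i,j)$, it computes $H=h(n_{i,j+1})$ and iterates the dynamics from $S_{ij}$. If it meets a balanced state with $b$ factions, it outputs $3-b$. If it meets an unbalanced state at a time $t\ge H$ with $|S(t)|_{\max}<1/H$, it outputs $1$.

Let $i$ be the index of this program. The program halts on $(i,j)$, since otherwise $g(i,j)$ would be undefined, and Theorem 5.1 would force the second exit. It cannot take the first exit, since that would give $b=g(i,j)=3-b$. So it takes the second exit, and $g(i,j)=1$.

Thus $S_{ij}$ becomes all-friendly, but only after time $H$, and its limiting appraisals are below $1/H$. Given $n\ge n_{i0}$, choose $j$ with $n_{ij}\le n<n_{i,j+1}$. Then $H\ge h(n)$. ∎

**Remark 6.3 (Limits of the tests in [13]).** The sufficient conditions of [13, Remark 3.8] test balance at times $1$ and $2$. Continuing these tests through all times certifies every rational initial condition that reaches balance. By Corollary 6.1, no algorithm certifies exactly the others. The Monte Carlo test in [13, Section 5.1] uses a fixed horizon and a fixed threshold. By Corollary 6.2, no horizon or threshold computable from $n$ makes such a test correct for all complete signed graphs.

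**Remark 6.4 (Role of the normalization).** Suppose that the row-wise normalization is replaced by a common positive scalar. For symmetric rational $X(0)$ and $t\ge1$, both rules then give

$$X(t)\propto\sum_\lambda\lambda^{2^{t-1}}P_\lambda,$$

where $\lambda$ runs over the positive eigenvalues of $X(0)^2$ and $P_\lambda$ are the spectral projections. Each entry is identically zero or eventually has the sign of its leading nonzero coefficient, which is a computable algebraic number. Squaring preserves balance, so reaching balance is then decidable. The undecidability is therefore due to each agent's normalizing her own appraisals.

## 7 Conclusion

For both models of [13], the non-vanishing appraisal condition cannot be replaced by a decidable condition on the initial appraisals. This is so for symmetric integer matrices of one fixed size, and for complete signed graphs of unbounded size. For such graphs, the convergence theorems also admit no computable worst-case bound on the time to balance, and no computable positive lower bound on the limiting appraisals.

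The groups in our construction are extremely large, and we have not estimated their size. The initial conditions satisfy exact algebraic relations, so the results do not conflict with the simulations in [13]. Two questions remain: the smallest group size at which the problem is undecidable, and whether undecidability persists in the variant with individual memory of [13, Remark 3.9].
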